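\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumerate}
\usepackage[square]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\um}{\underline{m}}
\newcommand{\om}{\overline{m}}
\newcommand{\un}{\underline{n}}
\newcommand{\on}{\overline{n}}
\newcommand{\tg}{\tilde g}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Flip-flopping with a non-uniform median voter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two candidates choose platforms, learn the location of the median voter, and may then move at a cost. For a uniform median and pure initial platforms, Fournier, Grillo and Tsodikovich found a cost threshold above which the candidates diverge. We show that the same threshold guarantees a divergent subgame-perfect equilibrium, possibly mixed, for every bounded, piecewise continuous density that is positive and continuous at its median. For symmetric single-peaked densities the threshold is exact: below it there is no equilibrium, even with mixed or correlated initial platforms. Above it, a symmetric density $f$ admits a pure equilibrium if $1/f$ is convex, and exactly one, up to the candidates' names, if $f$ is log-concave. Neither concavity exponent can be improved.
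\end{abstract}

\section{Introduction}

A candidate builds a record long before the polls show where the electorate stands. Once they do, he may abandon that record, at a price in money and in votes. \citet{FGT}, henceforth FGT, show that this prospect can drive two office-motivated candidates apart. A candidate who is far from his rival has a chance of winning without any adjustment, and when adjustments are expensive this outweighs the pull of the center.

Their main result (Proposition~3) assumes that the median voter is uniformly distributed and that initial platforms are deterministic.\footnote{All comparisons and proposition numbers refer to the arXiv version of FGT. Of the journal version we have seen only the abstract.} Both assumptions matter for the argument. The uniform law makes payoffs piecewise linear, and the equilibrium sits at a kink created by the endpoints of the support. A normal law has no such kink. The restriction to deterministic platforms leaves open whether randomization restores equilibrium at low costs, or creates new equilibria at high costs. This paper lifts both restrictions.

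\textbf{Model.} The game is that of FGT. A candidate who revises his platform pays an organizational cost $\phi<\frac12$, and voters penalize the revision with a weight $a$. The median voter has a density $f$. Throughout, $f$ is bounded, has at most countably many discontinuities, and is positive and continuous at its median. Initial platforms may be random.

\textbf{Results.} The threshold found by FGT for the uniform law is
\[
\Psi(a)=\frac{1}{1+4\sqrt{a(1+a)}}.
\]
We prove that if $\phi>\Psi(a)$, a subgame-perfect equilibrium exists for every such density, and that in every equilibrium the initial platforms differ almost surely. If in addition $f$ is symmetric and $1/f$ is convex, there is an equilibrium with pure initial platforms, determined by a condition in one variable. This covers the uniform, normal, logistic and Laplace laws and all Student laws. If $f$ is also log-concave, it is the only pure equilibrium up to the candidates' names. The uniform case is the theorem of FGT.

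Conversely, let $f$ be symmetric and single-peaked. If $\phi<\Psi(a)$, there is no equilibrium, even in mixed or correlated strategies, and all $\epsilon$-equilibria collapse to the center as $\epsilon\to0$. If $\phi=\Psi(a)$, an equilibrium exists exactly when $f$ is flat around its median.

\textbf{Contribution.} The two shape conditions are optimal on the scale of power concavity. If we only ask that $f^{-r}$ be convex, pure equilibria may fail to exist for any $r>1$ and may be multiple for any $r>0$. We also learn which predictions depend on the uniform law. With a normal median, for instance, some flip-flops go away from the center, polarization rises with $\phi$, and it is not monotone in $a$. Finally, in the uniform model itself with $\phi>\Psi(a)$, we show that there is exactly one equilibrium in which both candidates use the same lottery, so that they need not agree on who takes which side.

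\textbf{Extension.} For skewed densities, randomization can be indispensable. If $f$ is log-concave with a unique mode different from its median, no pure equilibrium exists when $\phi$ is slightly above $\Psi(a)$. We do not determine the exact existence threshold outside the symmetric single-peaked class, and we do not classify all mixed equilibria.

\textbf{Literature.} The model, the solution of its second stage and the formula for $\Psi$ are due to FGT. Divergence that softens a later contest also appears in \citet{EK} and \citet{AB}. For the location-then-price duopoly, \citet{AGR} pass from uniform to log-concave densities, with an existence result that limits asymmetry, and \citet{Bester} study the mixed equilibria that arise without coordination. Our questions are the counterparts of theirs. The use of power concavity to obtain quasi-concave payoffs comes from \citet{CN}. \citet{LLX} obtain symmetric mixed equilibria in elections where the centrifugal force is abstention.

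The existence theorems of \citet{DM} require the sum of payoffs to be upper semicontinuous, whereas here it drops when platforms coincide. We borrow their approximation by finite symmetric games. We combine it with the device of changing the payoffs at ties and then showing that ties do not occur \citep{SZ,JS}. The step specific to this game is the exclusion of an atom at the median, which is where $\Psi(a)$ enters. Our uniqueness proof for lotteries checks the negative definiteness condition of stable games \citep{HS} by means of Schur's test.

\textbf{Outline.} Section~\ref{s:model} describes the game and Section~\ref{s:eq} states the main results. Section~\ref{s:asym} turns to asymmetric distributions. All proofs are in the appendix.

\section{The Model}\label{s:model}

The median voter's ideal policy $m$ has distribution function $F$ and density $f$. We normalize its median to $0$ and write $\Lambda=F-\frac12$. Our standing assumption is that \emph{$f$ is bounded, has at most countably many discontinuities, and is continuous and positive at $0$}. Platforms lie in $X$, the smallest closed interval containing the support. We write $I$ for the interior of $X$ and take $f=0$ outside $I$.

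Play proceeds in four steps.
\begin{enumerate}
\item Candidates $1$ and $2$ simultaneously choose ex-ante platforms $x_1,x_2$.
\item These platforms and the realization of $m$ become public.
\item The candidates simultaneously choose ex-post platforms $y_1,y_2$.
\item The winner is the candidate who gives the median voter the higher utility
\[
u_m(x_i,y_i)=-(m-y_i)^2-a(y_i-x_i)^2,\qquad a>0.
\]
A fair coin settles ties.
\end{enumerate}
Candidate $i$ receives $\ind_{i\text{ wins}}-\phi\ind_{y_i\ne x_i}$, where $0<\phi<\frac12$. Randomization is allowed at both stages. We use the parameters
\[
\alpha=\sqrt{\frac{1+a}{a}},\qquad
\beta=\frac{\alpha+1}{\alpha-1},\qquad
\rho=\beta-\frac1\beta=4\sqrt{a(1+a)},\qquad
\kappa=\frac{1-\phi}{\phi}.
\]
The pair $(\beta,\kappa)$ ranges over $(1,\infty)^2$, $\beta$ increases with $a$, and
\[
\phi>\Psi(a)\iff\kappa<\rho .
\]

\begin{definition}
The density $f$ is \emph{symmetric} if $f(-t)=f(t)$. A symmetric density is \emph{single-peaked} if it is nonincreasing on $[0,\infty)$. A density that is positive on $I$ is \emph{log-concave} if $\log f$ is concave on $I$, and \emph{$(-r)$-concave}, for $r>0$, if $f^{-r}$ is convex on $I$.
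\end{definition}

The class of $(-r)$-concave densities grows with $r$ and always contains the log-concave ones. Its symmetric members are single-peaked.

\section{Equilibrium analysis}\label{s:eq}

We first recall the outcome of the adjustment stage (Proposition~\ref{p:second}). We then treat the choice of ex-ante platforms above the threshold (Propositions~\ref{p:exist}--\ref{p:uniform}) and at or below it (Proposition~\ref{p:none}). Proposition~\ref{p:path} describes the resulting flip-flops.

\subsection{Second Stage: Adjusting the Platforms}

Fix $x_1,x_2,m$ and let $d_i=|m-x_i|$. By staying at $x_i$, candidate $i$ offers the median voter the utility $-d_i^2$. The most he can offer is $-d_i^2/\alpha^2$, attained only at $\hat y_i=\frac{m+ax_i}{1+a}$.

\begin{definition}[FGT]
If $d_i<d_j$, we call $i$ the \emph{favorite} and $j$ the \emph{challenger}. The election is then \emph{secured} if $\alpha d_i<d_j$ and \emph{open} if $\alpha d_i>d_j$.
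\end{definition}

The next statement is essentially Propositions~1 and~2 of FGT. Our non-existence results need it for every equilibrium of every subgame, so we include a short proof.

\begin{proposition}[Second stage]\label{p:second}
Every second-stage subgame has an equilibrium. In every such equilibrium:
\begin{enumerate}[(i)]
\item if the election is secured, nobody moves, the favorite gets $1$ and the challenger gets $0$;
\item if it is open, the favorite moves with probability $1-\phi$, always closer to $m$, and gets $1-\phi$, while the challenger moves with probability $\phi$ and gets $0$;
\item if $d_1=d_2>0$, both move and both get $\frac12-\phi$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:second}.\end{proof}

\subsection{First Stage: Choosing the Ex-Ante Platforms}

For given ex-ante platforms, these three cases cover all but finitely many values of $m$. Let $S(x,z)=\Prob(\alpha|m-x|<|m-z|)$ be the probability that a candidate at $x$ secures the election against a rival at $z$. His expected payoff is
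\begin{equation}\label{e:g}
\begin{split}
g(x,z)&=\tg(x,z)-\tfrac\phi2\ind_{x=z},\qquad\text{where}\\
\tg(x,z)&=\tfrac{1-\phi}{2}+(1-\phi)\sgn(z-x)\,\Lambda\!\left(\tfrac{x+z}{2}\right)+\phi S(x,z)
\end{split}
\end{equation}
and $\sgn 0=0$. The first-stage strategies of subgame-perfect equilibria are therefore exactly the Nash equilibria of the symmetric game $g$. We call them \emph{equilibria} from now on. An equilibrium is \emph{pure} if the ex-ante platforms are deterministic, and \emph{symmetric} if both candidates use the same lottery.

\begin{proposition}[Existence and divergence]\label{p:exist}
Suppose that $\phi>\Psi(a)$. For every density satisfying the standing assumption, there is a symmetric equilibrium whose lottery is atomless and has compact support. In every equilibrium, $\Prob(x_1=x_2)=0$.
\end{proposition}
\begin{proof}See Appendix~\ref{a:exist}.\end{proof}

To see why the density drops out, let both candidates stand at $0$. By stepping a small distance $2s$ away, one of them lowers his chance of being the favorite by about $f(0)s$ and gains a secured interval of probability about $\rho f(0)s$. These effects have weights $1-\phi$ and $\phi$, and $f(0)$ cancels in the comparison. The proof shows that an atom at $0$ is the only possible obstacle to existence, so this local comparison suffices.

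Pure equilibria require some control of the shape of $f$. Define
\begin{equation}\label{e:h}
h(s)=\kappa f(0)+\left(1+\tfrac1\beta\right)f\!\left(\tfrac s\beta\right)-(1+\beta)f(\beta s),
\qquad s^*=\inf\{s>0: h(s)\ge0\}.
\end{equation}

\begin{proposition}[Pure divergent platforms]\label{p:pure}
Suppose that $\phi>\Psi(a)$.
\begin{enumerate}[(i)]
\item If $f$ is symmetric and $(-1)$-concave, then $0<s^*<\infty$ and $(-s^*,s^*)$ is an equilibrium. Each candidate gets
\[
\tfrac{1-\phi}{2}+\phi\left[F(\beta s^*)-F(s^*/\beta)\right].
\]
\item If $f$ is log-concave, symmetric or not, there is at most one pure equilibrium with $x_1\le x_2$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:pure}.\end{proof}

For the uniform law on $[-\frac12,\frac12]$, we have $h(s)=\kappa-\rho<0$ as long as $\beta s<\frac12$, so $s^*=\frac1{2\beta}$. After a shift by $\frac12$, the platforms are $\frac1{\alpha+1}$ and $\frac\alpha{\alpha+1}$ and the payoffs are $\frac12-\frac{\phi}{2\beta^2}$, as in FGT. Neither concavity condition can be replaced by a weaker one on the same scale.

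\begin{proposition}[The exponents are optimal]\label{p:sharp}
\leavevmode
\begin{enumerate}[(i)]
\item For every $r>1$, there are a symmetric $(-r)$-concave density and costs with $\phi>\Psi(a)$ for which no pure equilibrium exists.
\item For every $r>0$, there are a symmetric $(-r)$-concave density and costs with $\phi>\Psi(a)$ for which at least three pure equilibria with $x_1<x_2$ exist.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:sharp}.\end{proof}

By Proposition~\ref{p:exist}, the equilibrium of FGT is no longer unique once lotteries are allowed. In their model, uniqueness returns if the two candidates must behave alike.

\begin{proposition}[Uniform median without coordination]\label{p:uniform}
Suppose that $m$ is uniform and $\phi>\Psi(a)$. There is exactly one symmetric equilibrium. Its lottery is invariant under $x\mapsto-x$ and gives positive probability to $|x|>s^*$.
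\end{proposition}
\begin{proof}See Appendix~\ref{a:uniform}.\end{proof}

We now turn to low costs. Following \citet{MV}, a joint law of $(x_1,x_2)$ is a \emph{coarse correlated $\epsilon$-equilibrium} of $g$ if neither candidate gains more than $\epsilon$ by replacing his coordinate with a fixed platform. This notion includes all mixed and correlated $\epsilon$-equilibria of $g$.

\begin{proposition}[The threshold is exact]\label{p:none}
Let $f$ be symmetric and single-peaked.
\begin{enumerate}[(i)]
\item An equilibrium, pure or mixed, exists if and only if either $\phi>\Psi(a)$, or $\phi=\Psi(a)$ and $f$ is constant on a neighborhood of $0$.
\item If $\phi<\Psi(a)$, pure $\epsilon$-equilibria exist for all $\epsilon>0$. For all $\epsilon\ge0$, every coarse correlated $\epsilon$-equilibrium satisfies
\begin{equation}\label{e:eps}
\big(\kappa-\max\{1,\rho\}\big)\,
\E\!\left[\Lambda\!\left(\tfrac{|x_1|}2\right)+\Lambda\!\left(\tfrac{|x_2|}2\right)\right]
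+\Prob(x_1=x_2)\le\frac{2\epsilon}{\phi}.
\end{equation}
In particular, none exists for $\epsilon=0$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:none}.\end{proof}

As $\epsilon\to0$, the first term of \eqref{e:eps} sends both platforms to $0$ in probability, while the second forbids them to meet. The non-existence in Proposition~4 of FGT is thus due neither to pure strategies nor to the uniform law.

\subsection{Flip-flops along the equilibrium path}

With a uniform median, FGT find that candidates only move toward the center, and that polarization is independent of $\phi$ and decreasing in $a$. All three properties fail for the normal law.

\begin{proposition}\label{p:path}
Let $f$ be symmetric and $(-1)$-concave with $X=\mathbb R$, and let $\phi>\Psi(a)$. At the equilibrium $(-s^*,s^*)$:
\begin{enumerate}[(i)]
\item the favorite moves away from the center with probability $2(1-\phi)(1-F(\beta s^*))>0$;
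\item $s^*$ is strictly increasing in $\phi$;
\item if $f$ is not constant near $0$, then for fixed $\phi$ we have $s^*\to0$ both as $a\downarrow\Psi^{-1}(\phi)$ and as $a\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:path}.\end{proof}

The reason for (i) is that a very extreme median voter is far from both candidates. Their distances to him have a ratio close to one, so the election is open and the favorite has to follow him.

\section{Asymmetric distributions}\label{s:asym}

Propositions~\ref{p:exist} and~\ref{p:pure}(ii) do not use symmetry, but the existence of a pure equilibrium does. Near the threshold, pure equilibrium platforms are close together. Local incentives then place them near the mode, while the option of jumping over the rival places them near the median.

\begin{proposition}[Equilibrium without symmetry]\label{p:asym}
Fix $a>0$.
\begin{enumerate}[(i)]
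\item Suppose that $\Psi(a)<\frac12$ and that $f$ is log-concave with a unique mode $t_0\ne0$. There is $\delta>0$ such that, for $\Psi(a)<\phi<\Psi(a)+\delta$, equilibria exist but none is pure.
\item For every density satisfying the standing assumption, there is $\phi_0>0$ such that no equilibrium exists for $\phi<\phi_0$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:asym}.\end{proof}

For a density that is not symmetric and single-peaked, we leave open whether an equilibrium exists when $\phi_0\le\phi\le\Psi(a)$.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Preliminary lemmas}

We extend $g$, $\tg$ and $S$ bilinearly to measures. Since
\[
S(x,z)=\left|F\!\left(\tfrac{\alpha x+z}{\alpha+1}\right)-F\!\left(\tfrac{\alpha x-z}{\alpha-1}\right)\right|,
\]
the function $S$ is Lipschitz and vanishes on the diagonal, and $\tg$ is continuous off the diagonal. A candidate who secures the election is the favorite, so \eqref{e:g} gives
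\begin{equation}\label{e:basic}
\tg(x,z)\ge S(x,z),\qquad \tg(x,z)+\tg(z,x)\le1,\qquad \tg(0,z)\ge\tfrac{1-\phi}2>\tfrac14 .
\end{equation}

For $x<z$, put $\mu=\frac{x+z}2$ and $s=\frac{z-x}2$. The left and right candidates secure the election on the intervals
\[
(\um,\om)=(\mu-\beta s,\ \mu-s/\beta),\qquad (\un,\on)=(\mu+s/\beta,\ \mu+\beta s),
\]
each of length $\rho s$. Thus $g(x,z)=(1-\phi)F(\mu)+\phi[F(\om)-F(\um)]$. This is Lipschitz in $x<z$, with derivative $\frac\phi2\Gamma(x,z)$ almost everywhere, where
\begin{equation}\label{e:Gamma}
\Gamma(x,z)=\kappa f(\mu)+\left(1+\tfrac1\beta\right)f(\om)-(1+\beta)f(\um).
\end{equation}
The three coefficients in \eqref{e:Gamma} add up to $\kappa-\rho$.

\begin{lemma}\label{l:ties}
For every lottery $G$ on $X$ and every $x\in X$,
\[
\sup\{g(x',G): x'\in X,\ G(\{x'\})=0\}\ \ge\ \tg(x,G)+(1-\phi)\,G(\{x\})\,|\Lambda(x)| .
\]
In every equilibrium, $\Prob(x_1=x_2)=0$ and each candidate gets at least $\frac{1-\phi}2$.
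\end{lemma}
\begin{proof}
Let $x'\to x$ through non-atoms of $G$, from the side of $x$ on which $0$ lies (from either side if $x=0$). Then $g(x',G)=\tg(x',G)$. For $z\ne x$ we have $\tg(x',z)\to\tg(x,z)$, while $\tg(x',x)\to\tg(x,x)+(1-\phi)|\Lambda(x)|$. Dominated convergence gives the inequality.

If $x$ is an atom of $G$, then $g(x,G)<\tg(x,G)$, so $x$ is not a best reply to $G$. Equilibrium lotteries therefore have no common atom, and by independence ties have probability zero. The payoff bound follows from $x=0$ and \eqref{e:basic}.
\end{proof}

\begin{lemma}\label{l:reflect}
Let $f$ be symmetric and single-peaked, not necessarily bounded. If $0\le z<x$ and $x\in X$, then $2z-x\in X$ and $g(x,z)\le g(2z-x,z)$. The inequality is strict if $z>0$.
\end{lemma}
\begin{proof}
We have $-x\le 2z-x<x$. The sets of $m$ on which $x$ is the favorite and on which $x$ secures the election lie in $(z,\infty)$. The reflection $m\mapsto 2z-m$ maps them onto the corresponding sets for $2z-x$, and $f(2z-m)\ge f(m)$ for $m>z$. The probability of being the favorite goes from $F(-\frac{x+z}2)$ to $F(2z-\frac{x+z}2)$, a strict increase if $z>0$.
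\end{proof}

\begin{lemma}\label{l:cross}
Let $f$ be $(-1)$-concave, $\kappa<\rho$ and $z\in I$. Let $J$ be the open interval of those $x<z$ for which $\um\in I$. If $x\in J$ and $\Gamma(x,z)\le0$, then $\Gamma(x',z)<0$ for all $x'\in(x,z)$. To the left of $J$ we have $\Gamma(\cdot,z)\ge0$. Consequently, a zero of $\Gamma(\cdot,z)$ in $J$ maximizes $g(\cdot,z)$ on $(-\infty,z)$.
\end{lemma}
\begin{proof}
To the left of $J$, $f(\um)=0$ and so $\Gamma\ge0$. On $J$, the points $\um<\om<\mu$ lie in $I$, where $w=1/f$ is convex. Hence $\Gamma(\cdot,z)$ is continuous on $J$ and has one-sided derivatives. We show that both are negative at each zero.

At a zero, put $P=\kappa f(\mu)$ and $Q=(1+\frac1\beta)f(\om)$, so that $(1+\beta)f(\um)=P+Q$. As $\kappa<\rho$, we have $f(\um)<\max\{f(\om),f(\mu)\}$. So $w$ takes a smaller value somewhere to the right of $\um$, and both of its one-sided derivatives at $\um$ are negative. Fix a side, let primes denote derivatives on that side, and put $\lambda=-w'(\um)>0$. By convexity, $f'=-w'f^2\le\lambda f^2$ at $\om$ and at $\mu$, with equality at $\um$. The points $\mu,\om,\um$ increase with $x$ at the rates $\frac12$, $\frac12(1+\frac1\beta)$ and $\frac12(1+\beta)$. Therefore
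\begin{align*}
2\Gamma'&=\kappa f'(\mu)+\left(1+\tfrac1\beta\right)^2f'(\om)-(1+\beta)^2f'(\um)\\
&\le\lambda\left[P^2/\kappa+Q^2-(P+Q)^2\right]<0,
\end{align*}
because $\kappa>1$.

If $\Gamma(x,z)\le0$, it follows that $\Gamma$ is negative just to the right of $x$. At a first subsequent zero, the left derivative would be nonnegative, which is impossible. The last claim follows, since $\Gamma$ is nonnegative before a zero and negative after it.
\end{proof}

A log-concave density has finite limits at the finite endpoints of $I$. We write $\bar f$ for its continuous extension to $X$, and a \emph{mode} means a maximizer of $\bar f$.

\begin{lemma}\label{l:foc}
Let $f$ be log-concave and let $x_1<x_2$ be a pure equilibrium. Then $\frac14\le F(\mu)\le\frac34$, $\um\in X$, and
\begin{equation}\label{e:foc}
\kappa f(\mu)+\left(1+\tfrac1\beta\right)f(\om)\le(1+\beta)\bar f(\um),
\qquad\text{with equality if }\um\in I .
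\end{equation}
The same holds with $(\om,\um)$ replaced by $(\un,\on)$.
\end{lemma}
\begin{proof}
A candidate's payoff is at most his probability of being the favorite, so Lemma~\ref{l:ties} gives the bounds on $F(\mu)$. In particular $\mu\in I$. If $\um<\inf I$, then $\Gamma>0$ just to the right of $x_1$, and candidate~1 gains by moving there. So $\um\in X$, and $x_1,\om\in I$. Inequality \eqref{e:foc} says that the right derivative of $g(\cdot,x_2)$ at $x_1$ is nonpositive. If $\um\in I$, this function is differentiable at $x_1$ and its derivative vanishes. The argument for candidate~2 is the mirror image.
\end{proof}

\subsection{Proof of Proposition~\ref{p:second}}\label{a:second}

Assume $d_1\le d_2$.

(i) Staying wins against every platform, so it is strictly dominant for candidate~1. The unique best reply of candidate~2 is to stay.

(ii) Let $p$ be the probability that candidate~1 stays and $q$ the probability that candidate~2 moves. The platform $\hat y_1$ wins surely and yields $1-\phi$. If $p=1$, candidate~2 can obtain $1-\phi$ at $\hat y_2$, which leaves at most $\phi<1-\phi$ to candidate~1. So $p<1$. Hence candidate~1 gets exactly $1-\phi$, and wins surely when he moves. Staying would give him at least $1-q$, so $q\ge\phi$.

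If $p>0$, indifference implies that he loses with probability $\phi$ when he stays. In all cases, candidate~2 therefore gets $\phi(p-q)$. This is at least $0$, which he guarantees by staying, and at least $p-\phi$, which he guarantees at $\hat y_2$. Thus
\[
\phi(p-q)\ge p-\phi\ge p-q\ge0,
\]
and so $p=q=\phi$. The moves of candidate~1 win more often than staying does. They must raise the median voter's utility, and so bring him closer to $m$. Conversely, mixing between $x_i$ and $\hat y_i$ with $p=q=\phi$ is an equilibrium.

(iii) Let $\pi_i$ be the probability of $\hat y_i$ and $v_i$ the payoff of candidate $i$. Then $v_i\ge1-\phi-\pi_j/2$ and $v_1+v_2\le1-\phi(\pi_1+\pi_2)$. Together these give $(\frac12-\phi)(\pi_1+\pi_2-2)\ge0$, so $\pi_1=\pi_2=1$. This profile is an equilibrium, as any deviation loses.

Two cases remain for existence. If $d_1=d_2=0$, both candidates stay. If $\alpha d_1=d_2>0$, they mix between $x_i$ and $\hat y_i$ with $p=q=2\phi$. \qed

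\subsection{Proof of Proposition~\ref{p:exist}}\label{a:exist}

The last assertion is in Lemma~\ref{l:ties}. We construct a symmetric equilibrium of $\tg$ and show that it has no atom.

\emph{Step 1: finite games.} Take increasing finite sets $X_k\subset X$ that contain $0$ and have a dense union. Every finite symmetric game has a symmetric mixed equilibrium \citep{Nash}. Let $G_k$ be one for $\tg$ on $X_k$. The middle term of $\tg$ is antisymmetric, so its payoff is
\[
v_k=\tfrac{1-\phi}2+\phi S(G_k,G_k)\le\tfrac12 .
\]
Choose $T_0$ such that $S(0,z)\ge\frac9{10}$ for $|z|>T_0$. Then choose $T_1$ such that $S(z,x)\ge\frac9{10}$ for $|z|\le T_0$ and $|x|>T_1$. Let $p=G_k(|z|>T_0)$. By \eqref{e:basic}, $\frac9{10}p\le\tg(0,G_k)\le\frac12$, so $p\le\frac59$.

Let $|x|>T_1$. By \eqref{e:basic} again, $\tg(x,z)-\tg(0,z)$ is at most $\frac1{10}$ if $|z|>T_0$, and at most $\frac1{10}-\frac14$ otherwise. Hence
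\[
\tg(x,G_k)-\tg(0,G_k)\le\tfrac1{10}-\tfrac{1-p}4\le\tfrac1{10}-\tfrac19<0 .
\]
So all the $G_k$ are supported in $[-T_1,T_1]$.

\emph{Step 2: the limit.} Along a subsequence, $G_k$ converges weakly to a compactly supported lottery $G$. As $S$ is continuous, $v_k\to v:=\tg(G,G)$. Let $x\in X$ be a non-atom of $G$, and take $x^k\in X_k$ with $x^k\to x$. The bounded function $\tg$ is continuous almost everywhere for $\delta_x\otimes G$, so $g(x,G)=\lim\tg(x^k,G_k)\le v$. Lemma~\ref{l:ties} now gives
\begin{equation}\label{e:limit}
\tg(x,G)+(1-\phi)G(\{x\})|\Lambda(x)|\le v\qquad\text{for all }x\in X .
\end{equation}
Integrating against $G$, we see that $\tg(x,G)=v$ for $G$-almost all $x$, and that $\Lambda$ vanishes at every atom. The only possible atom is therefore $0$.

\emph{Step 3: no atom at the median.} Suppose that $G(\{0\})>0$, so that $\tg(0,G)=v$. For small $\epsilon>0$, put
\[
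\Delta_\epsilon(z)=\frac{\tg(\epsilon,z)+\tg(-\epsilon,z)-2\tg(0,z)}{\epsilon}.
\]
By \eqref{e:limit}, $\int\Delta_\epsilon\,dG\le0$. The functions $\Delta_\epsilon$ are uniformly bounded. For $|z|>\epsilon$ this holds because $\Lambda$ and $S$ are Lipschitz. For $|z|\le\epsilon$ it holds because $\Lambda(0)=0$, so that each of the three payoffs is $\frac{1-\phi}2+O(\epsilon)$.

If $z\ne0$ and $f$ is continuous at $\frac z2$, $\frac z{\alpha+1}$ and $\frac{-z}{\alpha-1}$, then $\tg(\cdot,z)$ is differentiable at $0$ and $\Delta_\epsilon(z)\to0$. The other nonzero $z$ form a countable set, which is $G$-null by Step~2. Finally, the continuity of $f$ at $0$ gives
\[
\tg(\pm\epsilon,0)-\tg(0,0)=\big[\phi\rho-(1-\phi)\big]f(0)\tfrac\epsilon2+o(\epsilon).
\]
By dominated convergence,
\[
\int\Delta_\epsilon\,dG\longrightarrow G(\{0\})\,\phi(\rho-\kappa)f(0)>0,
\]
a contradiction. So $G$ is atomless and $g(\cdot,G)=\tg(\cdot,G)$. By \eqref{e:limit}, $(G,G)$ is an equilibrium. \qed

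\subsection{Proof of Proposition~\ref{p:pure}}\label{a:pure}

(i) By symmetry, $h(s)=\Gamma(-s,s)$. We have $h(0+)=(\kappa-\rho)f(0)<0$, and $h(s)>0$ whenever $f(\beta s)$ is small enough. Hence $0<s^*<\infty$ and $\beta s^*\le\sup I$. We claim that $-s^*$ maximizes $g(\cdot,s^*)$ on $(-\infty,s^*)$.

If $\beta s^*<\sup I$, then $h(s^*)=0$ by continuity, and the claim follows from Lemma~\ref{l:cross}.

If $\beta s^*=\sup I$, then $\Gamma(x,s^*)\ge0$ for $x<-s^*$, because $\um\notin I$. Let $|x|<s^*$. For $|x|<s<s^*$ we have $\Gamma(-s,s)<0$, so $\Gamma(x,s)<0$ by Lemma~\ref{l:cross}. As $s\uparrow s^*$, the three points in \eqref{e:Gamma} converge to points of $I$. Hence $\Gamma(x,s^*)\le0$, which proves the claim.

Lemma~\ref{l:reflect} rules out deviations to $x>s^*$. The deviation $x=s^*$ yields $\frac12-\phi<\frac{1-\phi}2\le g(-s^*,s^*)$. The case of candidate~2 is symmetric, and the payoff follows from \eqref{e:g}.

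(ii) By Lemma~\ref{l:ties}, pure equilibria have distinct platforms. Suppose that $(\mu,s)$ and $(\mu',s')$ describe two different ones. We may assume $s\le s'$ and, after reflecting the policy line if necessary, $\mu'\le\mu$. Then $\um'<\um$, so $\um\in I$. By Lemma~\ref{l:foc}, $\ell=\log\bar f$ is finite and concave on $[\um',\mu]$, and the function
\[
R(\mu,s)=\kappa\,e^{\ell(\mu)-\ell(\mu-\beta s)}+\left(1+\tfrac1\beta\right)e^{\ell(\mu-s/\beta)-\ell(\mu-\beta s)}
\]
satisfies
\begin{equation}\label{e:R}
R(\mu',s')\le1+\beta=R(\mu,s).
\end{equation}
As $\kappa<\rho$, one of the two exponents in $R(\mu,s)$ is positive. By concavity, the chord of $\ell$ over $[\um,\om]$ then has positive slope, and $\ell$ is strictly increasing to the left of $\um$.

Suppose that $s'>s$. Replacing $s$ by $s'$ strictly raises the first exponent. It also raises the second, because the chord becomes longer and both of its endpoints move left. Replacing next $\mu$ by $\mu'$ weakly raises both exponents, by concavity. So $R(\mu',s')\ge R(\mu,s')>R(\mu,s)$, contrary to \eqref{e:R}.

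Hence $s'=s$ and $\mu'<\mu$. By \eqref{e:R}, neither exponent rises when $\mu$ is replaced by $\mu'$. For the first exponent, this means that $\ell'(t)=\ell'(t-\beta s)$ for almost all $t\in[\mu',\mu]$. As $\ell'$ is nonincreasing, $\ell$ is affine on $[\mu'-\beta s,\mu]$, and we have seen that its slope is positive. The mirror argument, for candidate~2 and with the two equilibria exchanged, shows that $\ell$ is affine with negative slope on $[\mu',\mu+\beta s]$. These conclusions contradict each other on $[\mu',\mu]$. \qed

\subsection{Proof of Proposition~\ref{p:sharp}}\label{a:sharp}

(i) Choose $\theta\in(\frac12,1)$ with $r\theta\ge1$, and put $\gamma=1-\theta$. For $\eta\ge0$, let $f_\eta(t)$ be proportional to $(\eta+|t|)^{-\theta}$ on $(-1,1)$. For $\eta>0$, this density is symmetric and $(-r)$-concave and satisfies the standing assumption. Take $\phi=\frac13$, so that $\kappa=2$.

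\emph{Step 1: the limit game.} Let $g_0$ be given by \eqref{e:g} for $\eta=0$, where $\Lambda(t)=\frac12\sgn(t)|t|^\gamma$ on $[-1,1]$. Call a pair $x_1<x_2$ \emph{stable} if, under $g_0$, no candidate gains by moving to a platform other than his rival's. We show that no pair is stable when $\beta$ is large.

Take a stable pair, with $\mu\ge0$ by symmetry. Lemma~\ref{l:reflect} gives $x_1\le0$, so $t:=\mu/s\le1$ and $\um<0$. Neither $\mu$ nor $\om$ equals $0$, since the payoff of candidate~1 would otherwise have right derivative $+\infty$. Moreover $\on\le1$, since candidate~2 would otherwise gain by a small move to the left. So $\um=2\mu-\on>-1$, and candidate~1 satisfies the first-order condition
\begin{equation}\label{e:t}
2t^{-\theta}+\left(1+\tfrac1\beta\right)\left|t-\tfrac1\beta\right|^{-\theta}=(1+\beta)(\beta-t)^{-\theta}.
\end{equation}

Suppose that stable pairs exist along a sequence $\beta\to\infty$. The right side of \eqref{e:t} is asymptotic to $\beta^\gamma$, so $t^{-\theta}=O(\beta^\gamma)$. Since $\gamma<\theta$, this gives $\beta t\to\infty$. Then \eqref{e:t} reads $3t^{-\theta}\sim\beta^\gamma$, and in particular $t\to0$.

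Let candidate~2 move to $x_2-4\mu$. The midpoint becomes $-\mu$ and the half-distance becomes $s(1-2t)>0$. His gain, divided by $\phi s^\gamma/2$, is
\[
4t^\gamma+\left(t+\tfrac1\beta\right)^\gamma+\left(t-\tfrac{1-2t}\beta\right)^\gamma
-\Big[(\beta+t)^\gamma-\big(\beta(1-2t)-t\big)^\gamma\Big].
\]
The sum of the first three terms is asymptotic to $6t^\gamma$. The bracket is asymptotic to $2\gamma t\beta^\gamma\sim6\gamma t^\gamma$. As $\gamma<1$, the gain is eventually positive, a contradiction.

\emph{Step 2: small $\eta$.} Fix $\beta$ so large that no pair is stable, that $\rho>2$, and that
\[
D:=(1+\beta)^\gamma-\left(1+\tfrac1\beta\right)^\gamma-2>0 .
\]
For every $z$ there is $x\ne z$ with $g_0(x,z)>\frac{1-\phi}2$. If $z\ne0$, take $x=0$. If $z=0$, take $x=-2s$ with $s=\frac1{1+\beta}$, which yields $\frac{1-\phi}2+\frac\phi2s^\gamma D$.

Suppose that pure equilibria exist along a sequence $\eta\downarrow0$, and pass to a subsequence on which they converge. The distribution functions, and hence the payoff functions, converge uniformly. If the limit platforms differ, they form a stable pair, which is impossible. If they coincide, the sum of the equilibrium payoffs tends to $1-\phi$. Yet each candidate has a deviation whose payoff tends to more than $\frac{1-\phi}2$, which is again impossible. So no pure equilibrium exists for small $\eta>0$.

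(ii) Take $k>\max\{1,1/r\}$ and $f(t)$ proportional to $(1+|t|)^{-k}$ on $\mathbb R$. This density is both $(-r)$-concave and $(-1)$-concave. The equations below are homogeneous in $f$, so we drop the normalizing constant. For $\beta\ge2$, there is $u>0$ with
\begin{equation}\label{e:u}
f(0)-f(2u)=\beta\left[f\big((\beta^2-1)u\big)-f\big((\beta^2+1)u\big)\right].
\end{equation}
Indeed, the two sides are asymptotic to $2ku$ and $2k\beta u$ as $u\to0$, and tend to $1$ and $0$ as $u\to\infty$. Define $\kappa$ by
\begin{equation}\label{e:kappa}
\kappa f(u)=(1+\beta)f\big((\beta^2-1)u\big)-\left(1+\tfrac1\beta\right)f(0).
\end{equation}
Since $f((\beta^2-1)u)<f(u)<f(0)$, we have $\kappa<\rho$.

The mean value theorem, applied to both sides of \eqref{e:u}, gives $\xi\in(0,2u)$ and $\xi'>(\beta^2-1)u$ with $(1+\xi')^{k+1}=\beta(1+\xi)^{k+1}$. Hence
\[
1+(\beta^2-1)u\le\beta^{1/(k+1)}(1+2u).
\]
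As $\beta\to\infty$, this forces $u\to0$ and $\beta f((\beta^2-1)u)\ge\beta^{1/(k+1)}(1+2u)^{-k}\to\infty$. So $1<\kappa<\rho$ for large $\beta$. These values correspond to costs with $\Psi(a)<\phi<\frac12$.

Consider the profile with $\mu=u$ and $s=\beta u$. It has $x_1<0<x_2$ and
\[
\um=-(\beta^2-1)u,\qquad\om=0,\qquad\un=2u,\qquad\on=(\beta^2+1)u .
\]
Equation \eqref{e:kappa} is the first-order condition of candidate~1. Combined with \eqref{e:u}, it gives that of candidate~2. By Lemmas~\ref{l:cross} and~\ref{l:reflect} and their mirror images, neither candidate gains by moving to a platform other than his rival's. By Lemma~\ref{l:ties}, a tie is no better. This profile, its mirror image and $(-s^*,s^*)$ are three distinct equilibria. \qed

\subsection{Proof of Proposition~\ref{p:uniform}}\label{a:uniform}

Rescale so that $X=[-1,1]$. Since $\frac{4\alpha}{\alpha^2-1}=\rho>\kappa>1$, we have $\alpha<2+\sqrt5$. Existence follows from Proposition~\ref{p:exist}.

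Let $G\ne G'$ be symmetric equilibria and $\nu=G-G'$. Both lotteries are atomless by Lemma~\ref{l:ties}. Adding $g(G,G)\ge g(G',G)$ and $g(G',G')\ge g(G,G')$ gives $g(\nu,\nu)\ge0$. The constant and antisymmetric terms of \eqref{e:g} integrate to zero, so $S(\nu,\nu)\ge0$. We show that in fact $S(\nu,\nu)<0$.

Let $\sigma_\pm(u)=\alpha u\pm(\alpha-1)$. The inverses $\tau_\pm$ of these maps send $[-1,1]$ into itself. Subtracting from the length of the secured interval the part that lies outside $[-1,1]$, we get
\[
2(\alpha-1)S(x,z)=\tfrac{2\alpha}{\alpha+1}|x-z|-\big(z-\sigma_+(x)\big)^+-\big(\sigma_-(x)-z\big)^+ .
\]
Let $N(u)=\nu((-\infty,u])$. This function is continuous, not identically zero, and vanishes outside $(-1,1)$. For an increasing affine map $\sigma$ with inverse $\tau$, we have $(z-\sigma(x))^+=\int\ind_{x\le\tau(u)}\ind_{u<z}\,du$. Its integral against $\nu\otimes\nu$ is therefore $-\int N(u)N(\tau(u))\,du$, and the same holds for $(\sigma(x)-z)^+$. Applying this to the identity and to $\sigma_\pm$ gives
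\begin{equation}\label{e:quad}
2(\alpha-1)S(\nu,\nu)=-\frac{4\alpha}{\alpha+1}\int_{-1}^1N(u)^2du+\sum_\pm\int_{-1}^1N(u)N(\tau_\pm(u))\,du .
\end{equation}

Let $w$ be positive and continuous on $[-1,1]$, and zero elsewhere. For $\tau=\tau_\pm$ and $|u|\le1$,
\[
2N(u)N(\tau(u))\le\frac{w(\tau(u))}{w(u)}N(u)^2+\frac{w(u)}{w(\tau(u))}N(\tau(u))^2 .
\]
After a change of variables in the last term, the sum in \eqref{e:quad} is at most $\frac12\int_{-1}^1\frac{Lw}{w}N^2$, where
\[
Lw(u)=\sum_\pm\big[w(\tau_\pm(u))+\alpha\,w(\sigma_\pm(u))\big].
\]
It thus suffices to find $w$ with $Lw<\frac{8\alpha}{\alpha+1}w$ almost everywhere on $[-1,1]$. Note that the points $\sigma_\pm(u)$ both lie in $[-1,1]$ exactly when $\alpha|u|\le2-\alpha$.

\emph{Case $2\le\alpha<2+\sqrt5$.} Take $w=1$ on $[-1,1]$. Then $Lw\le2+\alpha$ almost everywhere. This is less than $\frac{8\alpha}{\alpha+1}$, because $\alpha^2-5\alpha+2<0$ in this range.

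\emph{Case $1<\alpha<2$.} Take $w(u)=4-u^2$ on $[-1,1]$, so that $3\le w\le4$ there. If $\alpha|u|>2-\alpha$, then
\[
Lw(u)\le4(2+\alpha)<\tfrac{24\alpha}{\alpha+1}\le\tfrac{8\alpha}{\alpha+1}w(u),
\]
because $(\alpha-1)(\alpha-2)<0$. Otherwise, expanding the four terms gives
\[
\tfrac{8\alpha}{\alpha+1}w(u)-Lw(u)
=2(\alpha-1)^2\left[\alpha+\alpha^{-2}-\tfrac4{\alpha+1}\right]
+2u^2\left[\alpha^3+\alpha^{-2}-\tfrac{4\alpha}{\alpha+1}\right].
\]
Both brackets are positive, since $\alpha+\alpha^{-2}\ge2/\sqrt\alpha$, $\alpha^3+\alpha^{-2}\ge2\sqrt\alpha$ and $\alpha+1>2\sqrt\alpha$. This proves uniqueness.

The mirror image of $G$ is also a symmetric equilibrium, so it equals $G$. Let $\pm b$ be the extreme points of its support, and suppose that $b\le s^*=1/\beta$. For $x=-b$ and $|z|<b$ we have $\um>-\beta b\ge-1$, so $\Gamma(\cdot,z)=(\kappa-\rho)/2<0$ near $-b$. By dominated convergence, $g(\cdot,G)$ has a negative left derivative at $-b$. But $g(\cdot,G)$ is continuous, so it attains its maximum at the support point $-b\in I$. This contradiction shows that $b>s^*$. \qed

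\subsection{Proof of Proposition~\ref{p:none}}\label{a:none}

On $[0,\infty)$, the function $\Lambda$ is concave and nondecreasing with $\Lambda(0)=0$, and hence subadditive. Put $t_i=|x_i|/2$. The two secured intervals are disjoint and have total length at most $2\rho(t_1+t_2)$. Among sets of a given length, a centered interval has the largest probability. Hence
\[
S(x_1,x_2)+S(x_2,x_1)\le2\Lambda\big(\rho(t_1+t_2)\big)\le2\Lambda(\rho t_1)+2\Lambda(\rho t_2).
\]
Subadditivity also gives
\[
S(0,x_i)=\Lambda\!\left(\tfrac{|x_i|}{\alpha+1}\right)+\Lambda\!\left(\tfrac{|x_i|}{\alpha-1}\right)\ge\Lambda(\rho t_i).
\]
Define
\begin{equation}\label{e:W}
W(x_1,x_2)=\tg(0,x_2)+\tg(0,x_1)-g(x_1,x_2)-g(x_2,x_1).
\end{equation}
By Lemma~\ref{l:ties}, $\E W\le2\epsilon$ in every coarse correlated $\epsilon$-equilibrium. By \eqref{e:g} and the two bounds above,
\begin{equation}\label{e:Wbound}
W(x_1,x_2)\ge\phi\sum_{i=1}^2\big[\kappa\Lambda(t_i)-\Lambda(\rho t_i)\big]+\phi\ind_{x_1=x_2}.
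\end{equation}

Suppose that $\kappa>\rho$. Since $\Lambda(\rho t)\le\max\{1,\rho\}\Lambda(t)$, we obtain \eqref{e:eps}. As $\kappa>\max\{1,\rho\}$, for $\epsilon=0$ it requires both $x_1=x_2=0$ and $x_1\ne x_2$ almost surely, which is impossible.

Suppose that $\kappa=\rho$, so that $\rho>1$, and that an equilibrium exists. All terms on the right of \eqref{e:Wbound} are nonnegative, so they vanish almost surely. The platforms then differ, and $\Lambda(\rho t)=\rho\Lambda(t)$ for some $t>0$. By concavity, $\Lambda$ is linear on $[0,\rho t]$, and $f$ is constant near $0$.

Finally, let $\kappa\ge\rho$ and consider the profile $(-s,s)$ for small $s>0$. For $x\le-s$ we have $\um<\om<\mu\le0$, so $\Gamma(x,s)\ge(\kappa-\rho)f(\um)\ge0$. Hence no such $x$ is a profitable deviation. Neither is a tie, and Lemma~\ref{l:reflect} reduces the case $x>s$ to the case $x<s$. On $(-s,s)$ the gain is $O(s)$, because $\Gamma$ is bounded. This gives the pure $\epsilon$-equilibria. If $\kappa=\rho$ and $f$ is constant on $[-\beta s,\beta s]$, then $\Gamma(\cdot,s)=0$ on $(-s,s)$ and the equilibrium is exact. Existence for $\kappa<\rho$ is Proposition~\ref{p:exist}. \qed

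\subsection{Proof of Proposition~\ref{p:path}}\label{a:path}

(i) Up to a null set, the election is open when $|m|<s^*/\beta$ or $|m|>\beta s^*$. By Proposition~\ref{p:second}, the favorite then moves closer to $m$ with probability $1-\phi$. This takes him nearer to $0$ in the first case and farther from $0$ in the second.

(ii) As $X=\mathbb R$, the function $h$ is continuous and $h\le0$ on $[0,s^*]$. Raising $\phi$ lowers $\kappa$ and makes $h$ strictly negative on this interval. Its first zero therefore moves strictly to the right.

(iii) Fix $s>0$. By single-peakedness, $h(s)\ge\kappa f(0)-\rho f(\beta s)$. Since $f<f(0)$ on $(0,\infty)$, the right side has a positive limit as $\rho\downarrow\kappa$. It also has a positive limit as $\beta\to\infty$, because $tf(t)\to0$ for a monotone integrable density. In both cases $s^*\le s$ eventually. \qed

\subsection{Proof of Proposition~\ref{p:asym}}\label{a:asym}

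(i) Equilibria exist by Proposition~\ref{p:exist}. Suppose that pure ones exist along a sequence $\kappa\uparrow\rho$. By Lemma~\ref{l:foc}, their midpoints stay in a compact subset of $I$. After passing to a subsequence and reflecting the line if necessary, we have $\mu\le t_0$ and $\mu\to\mu_0\in I$.

The function $\bar f$ is strictly increasing to the left of its unique mode. So $f(\om)\ge\bar f(\um)$, and \eqref{e:foc} gives
\[
\tfrac\kappa\rho f(\mu)\le\bar f(\mu-\beta s)\le f(\mu).
\]
By strict monotonicity, $s\to0$. The two payoffs, divided by $1-\phi$, thus tend to $F(\mu_0)$ and $1-F(\mu_0)$. Both limits are at least $\frac12$ by Lemma~\ref{l:ties}, so $\mu_0=0<t_0$. Eventually $\mu<\un<\on<t_0$, and then
\[
\kappa f(\mu)+\left(1+\tfrac1\beta\right)f(\un)\le\left(\kappa+1+\tfrac1\beta\right)f(\on)<(1+\beta)f(\on).
\]
As $\on\in I$, this contradicts Lemma~\ref{l:foc}.

(ii) Since $f$ is positive and continuous at $0$, there is $c>0$ with $|\Lambda(x/2)|\ge c\min\{|x|,1\}$ for all $x$. Since $f$ is bounded, there is $C$ with
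\[
S(x_1,x_2)+S(x_2,x_1)\le C\sum_{i=1}^2\min\{|x_i|,1\}.
\]
Neither constant depends on $\phi$. The function $W$ of \eqref{e:W} then satisfies
\[
W(x_1,x_2)\ge\phi(\kappa c-C)\sum_{i=1}^2\min\{|x_i|,1\}+\phi\ind_{x_1=x_2}.
\]
If $\kappa>C/c$, then $W>0$ everywhere, whereas Lemma~\ref{l:ties} gives $\E W\le0$ in any equilibrium. \qed

\end{document}
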